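\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,algorithm,algorithmic}
\def\F{{\mathcal F}}
\def\R{{\mathbb R}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\supp{{\rm supp}}
\def\gpsp{{\texttt{GPSP}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{A Short Proof of Convergence and Finite Termination for Double-Sparsity Constrained One-bit Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-bit compressive sensing with sign flips can be posed as a least squares problem with two sparsity constraints. For this problem, Zhou, Luo, Xiu and Li designed the gradient projection subspace pursuit (\gpsp) algorithm and showed that it converges from any feasible point and terminates finitely, whatever the measurement matrix. We give a short, self-contained proof of both statements. It rests on one observation: a stationary point minimizes the objective, with quadratic growth, over the pursuit set of every nearby feasible point. This inequality traps the iterates, shows that the pursuit step returns the limit exactly, and shows that the step is accepted. The proof needs no characterization of local minimizers or stationary points, no formula for the projection, and no outside convergence lemma. It also closes a gap in the original proof of finite termination.
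\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ne-bit} compressive sensing \cite{BB08} seeks a sparse signal $\x\in\R^n$ from the signs ${\bf c}\in\{-1,1\}^m$ of its linear measurements $\Phi\x$. In practice some of these signs are wrong. With $A:={\rm Diag}({\bf c})\Phi$, Zhou, Luo, Xiu and Li \cite{ZLXL} modelled the task as
\begin{equation}\label{model}
\begin{array}{cl}
\underset{\x\in\R^n,\,\y\in\R^m}{\min}& f(\x,\y):=\|A\x+\y-\epsilon{\bf1}\|^2+\eta\|\x\|^2,\\
{\rm s.t.}&\|\x\|_0\le s,\quad\|\y_+\|_0\le k.
\end{array}
\end{equation}
Here $\epsilon,\eta>0$, $\|\x\|_0$ is the number of nonzero entries of $\x$, and $\|\y_+\|_0$ is the number of positive entries of $\y$. The integers $1\le s\le n$ and $0\le k\le m$ bound the sparsity and the number of sign flips.

Their algorithm, \gpsp, combines a projected gradient step with a minimization over a convex set determined by the signs of the current iterate. Their main result \cite[Theorems 5.1 and 5.2]{ZLXL} is that, for every $A$, the iterates converge to an isolated local minimizer, and reach it in finitely many steps if the descent parameter is small enough. This paper gives a simpler proof of that result.

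\subsection{Related work}
{\bf a) Analysis through optimality conditions.} Beck and Eldar \cite{BE13} studied the fixed points of the projected gradient map under one sparsity constraint and described them entry by entry. The proof in \cite{ZLXL} develops such descriptions for \eqref{model}, one for local minimizers and one for fixed points, each by a case analysis. Matching the two shows that accumulation points are isolated local minimizers. A lemma of Mor\'e and Sorensen \cite[Lemma 4.10]{MS83} then gives convergence, and finite termination is deduced from the eventual monotonicity of four sequences of index sets. The later convergence proof for gradient projection Newton pursuit \cite{Z22} has the same structure, and the analysis of its Bregman extension \cite{CHLY} also starts from a case-by-case description of local minimizers.

{\bf b) General closed sets.} Pauwels \cite{P24} and Olikier and Waldspurger \cite{OW24} proved stationarity of the accumulation points of projected gradient descent on an arbitrary closed set. For semi-algebraic problems, convergence of bounded iterates follows from the Kurdyka--\L ojasiewicz inequality \cite{ABS13}. These results do not treat the pursuit step of \gpsp.

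{\bf c) Unions of convex sets.} Dao and Tam \cite{DT19} analysed proximal methods locally by splitting a problem into convex pieces. Alcantara and Lee \cite{AL22} wrote the set of sparse vectors as a union of subspaces and showed that convergent projected gradient iterates eventually lie in subspaces that contain their limit. This viewpoint is the closest to ours. Their convergence theorems use a fixed small step size, together with either a single-valued projection at an accumulation point or a Kurdyka--\L ojasiewicz condition.

\subsection{Our contributions}
We take as convex pieces the very sets over which \gpsp\ minimizes. This choice has three consequences.
\begin{itemize}
\item[i.] {\bf One inequality replaces the optimality theory.} Lemma \ref{key} follows in a few lines from the definition of a stationary point. It is the only lemma in the paper.
\item[ii.] {\bf The full result follows directly.} Convergence is a one-step induction on that inequality. Finite termination consists of applying it at the current iterate and at the gradient iterate. See Theorems \ref{conv} and \ref{finite}.
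\item[iii.] {\bf The argument covers more.} It avoids a step of the original proof that fails in general (Example \ref{gap}). It also extends to the cheaper pursuit step that \cite{ZLXL} proposes for computation (Corollary \ref{cheap}).
\end{itemize}
The probabilistic error bound of \cite{ZLXL} is a separate result about arbitrary local minimizers, and we do not revisit it.

\subsection{Organization}
Section \ref{sec:pre} fixes the notation, and Section \ref{sec:opt} states the lemma. Section \ref{sec:alg} recalls the algorithm, states the theorems and compares the two proofs. Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
We write $\z=(\x;\y)\in\R^{n+m}$ and $f(\z)=f(\x,\y)$. The norm $\|\cdot\|$ is Euclidean, $\supp(\z)$ is the set of indices of the nonzero entries of $\z$, and $\partial_if$ is the partial derivative in $z_i$. The feasible set of \eqref{model} is denoted by $\F$, and it is closed.

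The \emph{pursuit set} of a point $\z=(\x;\y)\in\F$ is
\[
\Omega(\z):=\left\{(\x';\y'):
\begin{array}{l}
x'_i=0~\text{ if }x_i=0,\\
y'_i=0~\text{ if }y_i=0,\\
y'_i\le0~\text{ if }y_i<0
\end{array}\right\}.
\]
It is closed and convex, and $\z\in\Omega(\z)\subseteq\F$.

\subsection{Projections}
Let $\Pi_\F(\z)$ be the nonempty set of points of $\F$ nearest to $\z$. For $\tau>0$, a point $\z^*\in\F$ is \emph{$\tau$-stationary} if $\z^*\in\Pi_\F(\z^*-\tau\nabla f(\z^*))$. Put
\[
q_\tau(\w,\z):=\langle\nabla f(\z),\w-\z\rangle+\frac1{2\tau}\|\w-\z\|^2 .
\]
Completing the square shows that
\begin{equation}\label{proj}
\Pi_\F(\z-\tau\nabla f(\z))=\underset{\w\in\F}{\rm argmin}~q_\tau(\w,\z).
\end{equation}
As $q_\tau(\z,\z)=0$, a point $\z^*\in\F$ is $\tau$-stationary exactly when
\begin{equation}\label{stat}
q_\tau(\w,\z^*)\ge0\quad\text{for all }\w\in\F.
\end{equation}

\subsection{Properties of the objective function}
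The gradient of $f$ is given by
\begin{equation}\label{grad}
\nabla_\y f=2(A\x+\y-\epsilon{\bf1}),\quad\nabla_\x f=A^\top\nabla_\y f+2\eta\x .
\end{equation}
The quadratic part of $f$ is the positive definite form $\|A\x+\y\|^2+\eta\|\x\|^2$. Let $0<\lambda_{\min}\le\lambda_{\max}$ be its extreme eigenvalues. Then, for all $\w$ and $\z$,
\begin{align}
\lambda_{\min}\|\w-\z\|^2&\le f(\w)-f(\z)-\langle\nabla f(\z),\w-\z\rangle\nonumber\\
&\le\lambda_{\max}\|\w-\z\|^2.\label{quad}
\end{align}
In particular, $f$ is strongly convex and its sublevel sets are bounded.

\section{Optimality Conditions}\label{sec:opt}
The next lemma, proved in Appendix \ref{app:opt}, contains all that we need to know about the problem near a stationary point.

\begin{lemma}\label{key}
Let $\z^*=(\x^*;\y^*)$ be $\tau$-stationary for some $\tau>0$. Choose $\delta>0$ with $\delta\le|z_i^*|$ for all $i\in\supp(\z^*)$, and let
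\[
U:=\{\z\in\F:\|\z-\z^*\|<\delta\}.
\]
\begin{itemize}
\item[i)] For every $\z\in U$, we have $\z^*\in\Omega(\z)$ and
\begin{equation}\label{growth}
f(\w)\ge f(\z^*)+\lambda_{\min}\|\w-\z^*\|^2,\quad\forall\,\w\in\Omega(\z).
\end{equation}
Consequently, $\z^*$ is a strict local minimizer of \eqref{model}, and $U$ contains no other local minimizer.
\item[ii)] We have $\|\y^*_+\|_0=k$. If $\|\x^*\|_0<s$, then $\nabla_\x f(\z^*)=0$.
\end{itemize}
\end{lemma}

\begin{remark}
The case $\w=\z$ of \eqref{growth} is local quadratic growth, which also appears in \cite[Lemma 3.1]{ZLXL}. What shortens the analysis is that \eqref{growth} holds on the whole pursuit set. Minimizing $f$ over $\Omega(\z)$ therefore returns $\z^*$ for every $\z\in U$, even when $\z$ and $\z^*$ have different supports.
\end{remark}

\section{Gradient Projection Subspace Pursuit}\label{sec:alg}
Algorithm \ref{alg} restates the method of \cite{ZLXL}. In it, $\z^\ell(\tau)$ is an arbitrary element of $\Pi_\F(\z^\ell-\tau\nabla f(\z^\ell))$, and for $\z=(\x;\y)$ we write
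\[
T(\z):=\supp(\x),\qquad\Gamma_+(\z):=\{i:y_i>0\}.
\]
All points that the algorithm produces are feasible.

\begin{algorithm}[!ht]
\caption{\gpsp\ \cite{ZLXL}}\label{alg}
\begin{algorithmic}
\STATE Choose $\z^0\in\F$, $\beta\in(0,1)$ and $\rho,\varepsilon>0$.
\FOR{$\ell=0,1,2,\ldots$}
\STATE \underline{Gradient step.} Let $\tau_\ell$ be the first of $1,\beta,\beta^2,\ldots$ for which $\bu^\ell:=\z^\ell(\tau_\ell)$ satisfies
\begin{equation}\label{armijo}
f(\bu^\ell)\le f(\z^\ell)-\rho\|\bu^\ell-\z^\ell\|^2 .
\end{equation}
\STATE \underline{Pursuit step.} If both conditions
\begin{equation}\label{switch}
\begin{array}{l}
\Gamma_+(\z^\ell)=\Gamma_+(\bu^\ell),\\
T(\z^\ell)=T(\bu^\ell)~\text{ or }~\|\nabla_\x f(\bu^\ell)\|\le\varepsilon
\end{array}
\end{equation}
hold, compute $\bv^\ell:={\rm argmin}\{f(\w):\w\in\Omega(\z^\ell)\}$.
\STATE \underline{Update.} Set $\z^{\ell+1}:=\bv^\ell$ if $\bv^\ell$ was computed and
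\begin{equation}\label{accept}
f(\bv^\ell)\le f(\bu^\ell)-\rho\|\bv^\ell-\bu^\ell\|^2 .
\end{equation}
Otherwise set $\z^{\ell+1}:=\bu^\ell$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{ZLXL}, the theorems concern the infinite sequence $\{\z^\ell\}$. In practice the loop is left once $\|\bu^\ell-\z^\ell\|\le\varepsilon$, which happens after finitely many steps by \eqref{steps} below.

\subsection{Convergence analysis}
The following two theorems are Theorems 5.1 and 5.2 of \cite{ZLXL}. Neither makes any assumption on $A$. Their proofs are in Appendix \ref{app:alg}. Let
\[
\underline\tau:=\min\left\{1,\frac{\beta}{2\rho+2\lambda_{\max}}\right\}.
\]

\begin{theorem}\label{conv}
For every $\rho>0$, Algorithm \ref{alg} is well defined and $\{\z^\ell\}$ converges. Its limit $\z^*$ is $\tau$-stationary for all $0<\tau\le\underline\tau$. It is a strict local minimizer of \eqref{model}, and the only local minimizer in some neighbourhood of $\z^*$. If $\z^*$ is also $\tau$-stationary for some $\tau\ge1/(2\lambda_{\min})$, then it is a global minimizer.
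\end{theorem}

\begin{theorem}\label{finite}
If $0<\rho\le\lambda_{\min}$, then there is an integer $\kappa\ge1$ such that $\z^\ell=\bv^\kappa=\z^*$ for all $\ell>\kappa$.
\end{theorem}

\begin{remark}
In \cite{ZLXL} the limit is called a ``unique local minimizer''. Uniqueness is meant locally, since for $A=0$ the problem has $\binom mk$ global minimizers. The last assertion of Theorem \ref{conv} is stated there for one explicit value $\tau=\tau_*$, which is a special case of the form above.
\end{remark}

To save work, \cite[Section V-A]{ZLXL} replaces the quadratic program for $\bv^\ell$ by a linear system. One computes
\[
\widetilde\bv^\ell:={\rm argmin}\{f(\w):\supp(\w)\subseteq\supp(\z^\ell)\},
\]
takes $\bv^\ell:=\widetilde\bv^\ell$ if this point lies in $\Omega(\z^\ell)$, and otherwise skips the pursuit step. The termination proof in \cite{ZLXL} does not address skipped steps. Ours needs only a short addition.

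\begin{corollary}\label{cheap}
Theorems \ref{conv} and \ref{finite} also hold for this variant.
\end{corollary}

\subsection{Comparisons with the original proof}
Table \ref{tab} lists the parts of the original proof that are no longer needed, and what takes their place.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the two proofs.}\label{tab}
\centering
\begin{tabular}{p{0.52\linewidth}p{0.36\linewidth}}
\hline
In \cite{ZLXL}&Here\\\hline
Projection formulas, and the two characterizations in Lemmas 3.1 and 3.2&Inequality \eqref{stat} along a segment, and Lemma \ref{key} ii)\\
Summability of the steps, two nested subsequences and an argument by contradiction&The bounds \eqref{steps} and \eqref{chain}\\
The Mor\'e--Sorensen lemma&The implication \eqref{trap}\\
Stabilization of four sequences of index sets&Inequality \eqref{growth} at $\z^\ell$ and $\bu^\ell$\\\hline
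\end{tabular}
\end{table}

The two proofs also justify the test \eqref{accept} differently. In \cite{ZLXL} it is derived from the inequality
\begin{equation}\label{old}
f(\bv^\ell)\le f(\bu^\ell)-\lambda_{\min}\|\bu^\ell-\bv^\ell\|^2,
\end{equation}
numbered (40) there. That inequality rests on the claim that $\bu^\ell\in\Omega(\z^\ell)$ whenever $\z^\ell$ and $\bu^\ell$ have the same sets $T$ and $\Gamma_+$. However, a gradient step can create a new negative entry of $\y$.

\begin{example}\label{gap}
Take $n=s=1$, $m=2$, $k=0$, $A=(1,3)^\top$, $\eta=1$, $\epsilon=11$ and $\z^0=(4;0,0)$. Then $\nabla f(\z^0)=(0;-14,2)$, so $\bu^0=(4;0,-2\tau_0)$. The sets $T$ and $\Gamma_+$ are unchanged, but $\bu^0\notin\Omega(\z^0)=\R\times\{(0,0)\}$. Moreover $\bv^0=\z^0$, so $f(\bv^0)>f(\bu^0)$ by \eqref{armijo}, and \eqref{old} fails.
\end{example}

Our proof obtains \eqref{old} for all large $\ell$, which is all that is needed, by working in $\Omega(\bu^\ell)$.

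\begin{remark}
Several elementary steps are borrowed. The step-size bound, the argument that $\|\y_+^*\|_0=k$, the verification of \eqref{switch} and the global optimality test follow \cite{ZLXL}. The use of $q_\tau$ and of one-coordinate variations is as in \cite{BE13}. Stationarity of accumulation points is known in much greater generality \cite{P24,OW24}. The induction on \eqref{trap} is a version of the classical capture argument for descent methods \cite[Section 1.2]{B99}. All of these steps are proved in full below.
\end{remark}

\section{Conclusion}\label{sec:con}
Near a stationary point of \eqref{model}, the pursuit set of every feasible point is a convex feasible set that contains the stationary point. Strong convexity turns this inclusion into one growth inequality, from which both the convergence and the finite termination of \gpsp\ follow. Like the original proof, ours gives no explicit bound on the termination index $\kappa$.

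\appendices
\section{Proof of the lemma in Section \ref{sec:opt}}\label{app:opt}
\begin{IEEEproof}
i) Let $\z\in U$. By the choice of $\delta$,
\begin{equation}\label{sign}
z_iz_i^*>0\quad\text{for all }i\in\supp(\z^*).
\end{equation}
Hence $z_i=0$ forces $z_i^*=0$, and $y_i<0$ forces $y_i^*\le0$. That is, $\z^*\in\Omega(\z)$.

For $\w\in\Omega(\z)$ and $0<t\le1$, the point $\z^*+t(\w-\z^*)$ lies in the convex set $\Omega(\z)\subseteq\F$. Insert it into \eqref{stat}, divide by $t$ and let $t\to0$. This gives $\langle\nabla f(\z^*),\w-\z^*\rangle\ge0$, and \eqref{growth} follows from \eqref{quad}.

If $\z\ne\z^*$, taking $\w=\z$ shows that $f(\z)>f(\z^*)$. By convexity, $f<f(\z)$ at all other points of the feasible segment from $\z$ to $\z^*$, so $\z$ is not a local minimizer.

ii) Call a coordinate of a feasible point \emph{free} if small changes of either sign in that coordinate preserve feasibility. Nonzero coordinates are free. Since $\z^*$ is a local minimizer, $\partial_if(\z^*)=0$ for each of its free coordinates.

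If $\|\x^*\|_0<s$, all coordinates of $\x^*$ are free, so $\nabla_\x f(\z^*)=0$.

Suppose that $\|\y_+^*\|_0<k$. Then all coordinates of $\y^*$ are free, so \eqref{grad} gives $A\x^*+\y^*=\epsilon{\bf1}$ and $\nabla_\x f(\z^*)=2\eta\x^*$. The latter vector vanishes on $\supp(\x^*)$, so $\x^*=0$. Thus $\y^*=\epsilon{\bf1}$ has $m\ge k$ positive entries, a contradiction.
\end{IEEEproof}

\section{Proofs of the results in Section \ref{sec:alg}}\label{app:alg}
\subsection{Proof of Theorem \ref{conv}}
\begin{IEEEproof}
{\bf a) Descent.} By \eqref{proj}, $q_\tau(\z^\ell(\tau),\z^\ell)\le q_\tau(\z^\ell,\z^\ell)=0$. Together with \eqref{quad}, this yields
\[
f(\z^\ell(\tau))\le f(\z^\ell)-\Big(\frac1{2\tau}-\lambda_{\max}\Big)\|\z^\ell(\tau)-\z^\ell\|^2 .
\]
Every trial step $\tau\le1/(2\rho+2\lambda_{\max})$ therefore passes \eqref{armijo}, so the line search ends with $\tau_\ell\ge\underline\tau$. Whichever update is made, \eqref{armijo} and \eqref{accept} give
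\begin{equation}\label{descent}
\rho\|\bu^\ell-\z^\ell\|^2+\rho\|\z^{\ell+1}-\bu^\ell\|^2\le f(\z^\ell)-f(\z^{\ell+1}).
\end{equation}
Thus $f(\z^\ell)$ is nonincreasing, so $\{\z^\ell\}$ is bounded and has an accumulation point $\z^*\in\F$. By monotonicity and continuity, $f(\z^\ell)\downarrow f(\z^*)$. Put
\[
r_\ell:=\sqrt{\frac{f(\z^\ell)-f(\z^*)}{\min\{\rho,\lambda_{\min}\}}} .
\]
Then $r_\ell\downarrow0$, and \eqref{descent} implies
\begin{equation}\label{steps}
\|\bu^\ell-\z^\ell\|\le r_\ell,\qquad\|\z^{\ell+1}-\bu^\ell\|\le r_\ell .
\end{equation}

{\bf b) Stationarity.} For $\w\in\F$ and $0<\tau\le\underline\tau$, we use $\tau\le\tau_\ell$, \eqref{proj} and \eqref{steps} in turn:
\begin{align}
q_\tau(\w,\z^\ell)&\ge q_{\tau_\ell}(\w,\z^\ell)\nonumber\\
&\ge q_{\tau_\ell}(\bu^\ell,\z^\ell)\ge-r_\ell\|\nabla f(\z^\ell)\|.\label{chain}
\end{align}
Passing to the limit along a subsequence that tends to $\z^*$ gives \eqref{stat}. So $\z^*$ is $\tau$-stationary, and Lemma \ref{key} i) gives the claims on local minimality. Let $\delta$ and $U$ be as in that lemma.

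{\bf c) Convergence.} By \eqref{growth} with $\w=\z=\z^\ell$, and then by \eqref{steps},
\begin{align}
\z^\ell\in U~&\Longrightarrow~\|\z^\ell-\z^*\|\le r_\ell\nonumber\\
&\Longrightarrow~\|\z^{\ell+1}-\z^*\|\le3r_\ell .\label{trap}
\end{align}
As $\z^*$ is an accumulation point, some index $j$ has both $\z^j\in U$ and $3r_j<\delta$. By induction, $\z^\ell\in U$ for all $\ell\ge j$. For these $\ell$ we have $\|\z^\ell-\z^*\|\le r_\ell\to0$.

{\bf d) Global optimality.} If $\z^*$ is $\tau$-stationary with $1/(2\tau)\le\lambda_{\min}$, then \eqref{quad} and \eqref{stat} give $f(\w)-f(\z^*)\ge q_\tau(\w,\z^*)\ge0$ for all $\w\in\F$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{finite}}
\begin{IEEEproof}
By Theorem \ref{conv} and \eqref{steps}, both $\z^\ell$ and $\bu^\ell$ tend to $\z^*$, so both lie in $U$ for large $\ell$. By \eqref{sign}, the sets $\Gamma_+(\z^\ell)$ and $\Gamma_+(\bu^\ell)$ then contain $\Gamma_+(\z^*)$, which has $k$ elements by Lemma \ref{key} ii). Feasibility allows no more, so the three sets are equal. If $\|\x^*\|_0=s$, the same count gives $T(\z^\ell)=T(\bu^\ell)$. Otherwise $\nabla_\x f(\bu^\ell)\to\nabla_\x f(\z^*)=0$. Hence there is $\kappa\ge1$ such that $\z^\ell,\bu^\ell\in U$ and \eqref{switch} holds for all $\ell\ge\kappa$.

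For such $\ell$, Lemma \ref{key} i) with $\z=\z^\ell$ shows that $\bv^\ell=\z^*$. With $\w=\z=\bu^\ell$, it shows that
\[
f(\bv^\ell)=f(\z^*)\le f(\bu^\ell)-\lambda_{\min}\|\bu^\ell-\bv^\ell\|^2,
\]
which implies \eqref{accept} because $\rho\le\lambda_{\min}$. Therefore $\z^{\ell+1}=\bv^\ell=\z^*$ for all $\ell\ge\kappa$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cheap}}
\begin{IEEEproof}
The proof of Theorem \ref{conv} uses only that an accepted $\bv^\ell$ is feasible and satisfies \eqref{accept}, so it applies unchanged. The proof of Theorem \ref{finite} applies once we know that $\widetilde\bv^\ell\in\Omega(\z^\ell)$ for large $\ell$.

Let $i\in\supp(\z^{\ell+1})$. If $\z^{\ell+1}=\widetilde\bv^\ell$, then $\partial_if(\z^{\ell+1})=0$. If $\z^{\ell+1}=\bu^\ell$, then $i$ is a free coordinate of a minimizer of $q_{\tau_\ell}(\cdot,\z^\ell)$ over $\F$, so
\[
|\partial_if(\z^\ell)|=|u_i^\ell-z_i^\ell|/\tau_\ell\le r_\ell/\underline\tau .
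\]
It follows that $\partial_if(\z^*)=0$ whenever $i\in\supp(\z^\ell)$ for infinitely many $\ell$. For large $\ell$, the set $\supp(\z^\ell)$ consists only of such indices and contains $\supp(\z^*)$. Strong convexity then gives $\widetilde\bv^\ell=\z^*$, which lies in $\Omega(\z^\ell)$ by Lemma \ref{key} i).
\end{IEEEproof}

\end{document}
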